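\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Stable learning of Ising interactions from ground-state correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To calibrate a Rydberg-atom simulator, one must infer its interactions from correlation functions that are known only approximately. Simard \textit{et al.} proved that the exact ground-state correlations $c$ of the transverse-field Ising model determine its couplings $J$, but their theorem carries no error bound. We prove that $\|J-J'\|\le 10^{10}(\Lambda^5/\Omega^4)\|c-c'\|$ in the Euclidean norm. Here $\Omega$ is the weakest transverse field, and $\Lambda$ bounds the fields, the temperature and the total coupling of each atom. The constant does not depend on the number of atoms and is optimal up to a numerical factor. The couplings may have any sign and any range, no spectral gap is needed, and the bound is uniform down to zero temperature. It follows from a sharpened variational principle, in which quantum fluctuations act as a temperature of order $\Lambda$. The same principle gives error bounds for any number of snapshots, including one, and shows that an inversion built for a small array remains valid inside an arbitrarily large one.
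\end{abstract}

\maketitle

\section{Introduction}

Arrays of Rydberg atoms realize the transverse-field Ising model (TFIM) with hundreds of spins~\cite{Browaeys,Scholl}. Their couplings depend steeply on the atomic positions, so the Hamiltonian that is actually implemented has to be learned from measurements. Simard \textit{et al.}~\cite{Simard} trained a neural network to read the couplings from spin correlations, and observed that it extrapolates from small arrays to larger ones. Their approach rests on a Hohenberg-Kohn-Henderson theorem: at fixed detuning and fixed nonzero transverse field, distinct couplings give distinct ground-state correlations.

That statement belongs to a family of uniqueness results~\cite{HK,Henderson,Garrigue}, whose finite-dimensional form is now well developed~\cite{CCR,Penz,WLPS}. Uniqueness alone allows very different Hamiltonians to have correlations that agree up to an error exponentially small in the system size. A related issue arises when a Hamiltonian is reconstructed from an eigenstate by linear algebra~\cite{QiRanard,Bairey}, because the error then depends on the conditioning of a correlation matrix.

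Quantitative results are available at finite inverse temperature $\beta$. Anshu \textit{et al.}~\cite{AAKS} proved a stability bound that deteriorates polynomially with the volume. Haah, Kothari and Tang~\cite{HKT} removed the volume dependence at high temperature. The closest result to ours is due to Ji and Wang~\cite{JiWang}. For general finite-range lattice Hamiltonians, they show that the map from expectation values to couplings has Lipschitz constant $\beta^{-1}e^{O(1+\beta)}$, independently of the volume. Efficient learning algorithms likewise have costs at least exponential in $\beta$~\cite{CAN,Yang}, and for general Hamiltonians this cannot be avoided~\cite{HKT}. Classical Ising models can be learned even from a single sample~\cite{Chatterjee,Dagan}, again with constants exponential in $\beta$.

These bounds do not cover the setting of Ref.~\cite{Simard}, where \textbf{i}) the temperature is zero, \textbf{ii}) all pairs of atoms interact, with frustrated signs, and \textbf{iii}) the data are taken across a quantum phase transition, so that neither a gap nor decay of correlations can be assumed.

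Here we prove a size-independent Lipschitz bound in this setting, and we determine the best constant up to a numerical factor. The known transverse field replaces the exponential dependence on $\beta$ by a fixed power of the ratio between interaction and field. We also obtain the corresponding statistical theory for snapshots taken in the $Z$ basis alone.

Section~\ref{sec:methods} defines the model, states the stability theorem and outlines its proof, which is given in Appendix~\ref{app:proof}. Section~\ref{sec:results} treats finitely many snapshots and extrapolation in size, with proofs in Appendix~\ref{app:estimator}. Limitations are discussed in Sec.~\ref{sec:conclusions}. Appendix~\ref{app:optimal} contains the lower bounds.

\section{Methods}
\label{sec:methods}

We fix the notation in Sec.~\ref{sec:model}, state the main theorem in Sec.~\ref{sec:theorem}, and define the estimator in Sec.~\ref{sec:estimator}.

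\subsection{The Hamiltonian and its energy scales}
\label{sec:model}

We consider $N\ge2$ spins with Hamiltonian
\begin{equation}
\label{eq:H}
H=\sum_{i<j}J_{ij}\hat\sigma^z_i\hat\sigma^z_j+\sum_i\delta_i\hat\sigma^z_i+\sum_i\Omega_i\hat\sigma^x_i .
\end{equation}
The transverse fields $\Omega_i\ne0$ and the inverse temperature $\beta\in(0,\infty]$ are fixed throughout, and $\Omega=\min_i|\Omega_i|$. We write $\rho$ for the Gibbs state and $F=-\beta^{-1}\ln\Tr e^{-\beta H}$ for the free energy. At $\beta=\infty$ these are the unique ground state and its energy. In both cases $F$ is the minimum over states $\tau$ of
\begin{equation}
\label{eq:gibbs}
\mathcal F_H(\tau)=\Tr\tau H+\beta^{-1}\Tr\tau\ln\tau .
\end{equation}
Reference~\cite{Simard} treats $\beta=\infty$ with uniform fields.

A snapshot is a configuration $\sigma\in\{\pm1\}^N$ drawn from $p(\sigma)=\langle\sigma|\rho|\sigma\rangle$. Denoting averages over $p$ by $\langle\cdot\rangle$, we set
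\[
m_i=\langle\sigma_i\rangle,\quad c_{ij}=\langle\sigma_i\sigma_j\rangle,\quad C_{ij}=c_{ij}-m_im_j .
\]
Arrays indexed by pairs are symmetric with zero diagonal. We use $u\cdot w=\sum_{i<j}u_{ij}w_{ij}$, $\|w\|^2=w\cdot w$ and $\|w\|_1=\sum_{i<j}|w_{ij}|$.

Functions of $\sigma$ are identified with diagonal operators. A quadratic function $W$ and its local fields $b_i$ are
\begin{equation}
\label{eq:W}
W=\sum_iw_i\sigma_i+\sum_{i<j}w_{ij}\sigma_i\sigma_j,\quad b_i=w_i+\sum_jw_{ij}\sigma_j .
\end{equation}
The \emph{width} of $W$ is $\max_i(|w_i|+\sum_j|w_{ij}|)$. We call $H$ \emph{admissible} at scale $\Lambda$ if, for every $i$,
\begin{equation}
|\delta_i|+\sum_j|J_{ij}|\le\Lambda,\quad |\Omega_i|\le\Lambda,\quad \beta^{-1}\le\Lambda .
\end{equation}
Every model~\eqref{eq:H} is admissible at some scale. For van der Waals couplings $J_{ij}=C_6/R_{ij}^6$ with a minimal atomic separation and bounded fields, $\Lambda$ can be chosen independently of $N$. Three constants will recur:
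\begin{equation}
\label{eq:constants}
T=500\Lambda,\quad \kappa=10^{-10}\frac{\Omega^4}{\Lambda^5},\quad \eta=\frac{\kappa}{8T}.
\end{equation}

\subsection{Stable bijection between interactions and correlators}
\label{sec:theorem}

Let $\mathcal P_N$ be the convex hull of the arrays $(\sigma_i\sigma_j)_{i<j}$. It contains the pair correlations of every state.

\begin{theorem}[Stable Hohenberg-Kohn-Henderson theorem]
\label{thm:main}
Let $H$ and $H'$ be admissible at scale $\Lambda$.

(a) If $H$ and $H'$ have the same detunings, then $\kappa\|J-J'\|^2\le(J'-J)\cdot(c-c')$. In particular,
\begin{equation}
\label{eq:main}
\|J-J'\|\le\kappa^{-1}\|c-c'\| .
\end{equation}

(b) For arbitrary detunings,
\[
\|J-J'\|^2\le\kappa^{-2}\Big(\|C-C'\|^2+\sum_i(m_i-m_i')^2\Big).
\]

(c) At fixed detunings, $J\mapsto c$ is a real-analytic diffeomorphism from $\mathbb R^{N(N-1)/2}$ onto the interior of $\mathcal P_N$.

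(d) For all $N\ge4$ and $0<\Omega\le\Lambda$, Eq.~\eqref{eq:main} becomes false if $\kappa$ is replaced by $16\,\Omega^4/\Lambda^5$. This happens already for ground states with uniform fields.
\end{theorem}

The theorem of Ref.~\cite{Simard} is the case $c=c'$ of part (a). If the couplings are unknown only on some set of pairs, the first inequality in (a) involves only the correlators of those pairs. Part (b) removes the need to know the detunings. Part (c) identifies the $J$-representable correlations, which Ref.~\cite{Simard} leaves unspecified. Its surjectivity statement follows from a standard convexity argument~\cite{Lieb,CCR,Penz}; the new content is in (a), (b) and (d).

The Hohenberg-Kohn argument adds two copies of the variational inequality $F(H+W)-F(H)\le\langle W\rangle$. We replace that inequality by the following one.

\begin{theorem}[Sharpened variational principle]
\label{thm:var}
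Let $H$ be admissible at scale $\Lambda$, and let $W$ be quadratic of width at most $2\Lambda$. With averages taken in the state of $H$,
\begin{align}
F(H+W)-F(H)&\le-T\ln\big\langle e^{-W/T}\big\rangle, \label{eq:var1}\\
-T\ln\big\langle e^{-W/T}\big\rangle&\le\langle W\rangle-\frac\kappa2\Big(\|w\|^2+\sum_i\langle b_i\rangle^2\Big). \label{eq:var2}
\end{align}
\end{theorem}

For a classical system at temperature $T$, Eq.~\eqref{eq:var1} is an identity. For a quantum system, the Golden-Thompson inequality gives the opposite bound with $1/\beta$ in place of $T$. Thus raising the temperature to order $\Lambda$ reverses the Golden-Thompson inequality, whatever the size of the system.

The proof has three steps. First, a maximum principle in the spirit of Li and Yau~\cite{LiYau} shows that $p$ is a mixture of weakly dependent distributions. The idea of reducing to weak dependence by conditioning is used for classical models in Ref.~\cite{Dagan}, where one conditions on a subset of spins. Here we condition on two nearby slices of imaginary time. Second, the Bochner method of Boudou \textit{et al.}~\cite{BCDP} shows that, in each component, the variance of a quadratic function is comparable to its Dirichlet form. The lower bound on the variance uses a Cauchy-Schwarz interpolation that also underlies Ref.~\cite{JiWang}. Third, we use the trial state proportional to $e^{-W/2T}\rho\,e^{-W/2T}$ and bound its free-energy cost by a classical relative entropy.

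\subsection{Estimating the couplings}
\label{sec:estimator}

Fix the detunings and regard $F$ as a function of the couplings. Let $\mathcal K$ be a compact set of couplings, admissible at scale $\Lambda$, that contains the true $J$. Given measured correlations $\hat c$, we take any
\begin{equation}
\label{eq:estimator}
\hat J\in\operatorname*{argmax}_{K\in\mathcal K}\,\big[F(K)-K\cdot\hat c\big].
\end{equation}
This is Lieb's maximization principle~\cite{Lieb} restricted to $\mathcal K$. If $\hat c$ is the correlation array of some $K\in\mathcal K$, it returns that $K$.

\section{Results}
\label{sec:results}

We apply the estimator to finitely many snapshots in Sec.~\ref{sec:snapshots}, and to imperfect states and subsystems in Sec.~\ref{sec:patches}.

\subsection{Reconstruction from snapshots}
\label{sec:snapshots}

Let $\hat c_{ij}$ be the average of $\sigma_i\sigma_j$ over $M\ge1$ independent snapshots. Let $\mathcal N(\varepsilon)$ be the least number of closed $\|\cdot\|_1$-balls of radius $\varepsilon$, centered in $\mathcal K$, that cover $\mathcal K$.

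\begin{theorem}[Finitely many snapshots]
\label{thm:snap}
Let $0<\xi<1$.

(a) For all $J,K\in\mathcal K$,
\[
\sum_\sigma\sqrt{p_J(\sigma)p_K(\sigma)}\le e^{-\eta\|J-K\|^2}.
\]
At $\beta=\infty$, the left side is the overlap $|\langle\Psi_J|\Psi_K\rangle|$ of the ground states.

(b) For each $\varepsilon>0$, with probability at least $1-\xi$,
\begin{equation}
\label{eq:rate}
\|\hat J-J\|^2\le\frac2\eta\left(\frac{\ln(\mathcal N(\varepsilon)/\xi)}{M}+\frac\varepsilon\Lambda\right).
\end{equation}

(c) Suppose that all couplings in $\mathcal K$ are integer multiples of some $J_*>0$. If $M\ge\ln(3N^2/\xi)/(\eta J_*^2)$, then $\hat J=J$ with probability at least $1-\xi$.

(d) Let $\beta=\infty$, $N=4d$ and $M\ge\Lambda^4/\Omega^4$. There are uniform fields and a set $\mathcal K$ of $2^d$ admissible couplings such that every estimator $\tilde J$, based on any measurement of $M$ copies of the ground state, has
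\[
\max_{J\in\mathcal K}\E\|\tilde J-J\|^2\ge\frac{\Lambda^6}{2048\,\Omega^4}\,\frac dM .
\]
\end{theorem}

Part (a) quantifies the first step of the proof in Ref.~\cite{Simard}, which shows that the two ground states differ. Since $1/\eta$ is a numerical multiple of $\Lambda^6/\Omega^4$, part (d) shows that Eq.~\eqref{eq:rate} has the best possible worst-case dependence on $M$, $\Omega$, $\Lambda$ and the entropy of $\mathcal K$. Part (b) is the analogue, valid for quantum ground states, of the classical bound of Ref.~\cite{Dagan}. We give two examples.

\textbf{i}) Let $\mathcal K$ lie in a $d$-dimensional affine space. Its $\|\cdot\|_1$-diameter is at most $N\Lambda$, so a volume count gives $\mathcal N(\Lambda/M)\le(1+2NM)^d$. The squared error is then of order $d\ln(NM)/(\eta M)$. In particular, one ground-state snapshot determines a coupling shared by order $N$ bonds to accuracy $O(\sqrt{\ln N/N})$, even at a phase transition.

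\textbf{ii}) Let each atom lie within $R_0/4$ of its site on a square lattice of spacing $R_0$. Put $J_0=C_6/R_0^6$, and fix the ratios $\Omega/J_0$ and $\Lambda/J_0$. Moving every atom by at most $r$ changes $J$ by $O(NJ_0r/R_0)$ in $\|\cdot\|_1$. Hence $\ln\mathcal N(N\Lambda/M)=O(N\ln M)$ for $M\ge2$. Each nearest-neighbor distance is a Lipschitz function of its coupling. With probability at least $1-e^{-N}$, these distances are therefore recovered with root-mean-square error $O(R_0\sqrt{\ln M/M})$. The number of snapshots needed does not grow with the array.

\subsection{Imperfect states and extrapolation in size}
\label{sec:patches}

An experiment does not prepare $\rho$ exactly, and $F$ can be computed only for small arrays. One estimate addresses both difficulties.

\begin{theorem}[Imperfect states and patches]
\label{thm:patch}
(a) If $\hat c$ is the correlation array of a state $\tau$ with $\mathcal F_H(\tau)\le F(H)+\Delta$, then $\|\hat J-J\|^2\le8\Delta/\kappa$.

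(b) Let $A$ be a subset of the atoms, and let $J_A$ denote the couplings inside $A$. Apply Eq.~\eqref{eq:estimator} for the isolated patch $A$, with $J_A\in\mathcal K$, to the correlations that the full system has inside $A$. The result $\hat J_A$ satisfies
\[
\|\hat J_A-J_A\|^2\le\frac{16}\kappa\sum_{i\in A,\,j\notin A}|J_{ij}| .
\]

(c) Consider two translation-invariant, absolutely summable couplings on $\mathbb Z^D$, with the same uniform fields. For each, take any limit point of the finite-volume states with free boundary conditions. If the two limits have the same pair correlations, then the couplings are equal.
\end{theorem}

For an $L\times L$ patch of a Rydberg array, the sum in (b) is $O(L)$. An inversion designed for $L\times L$ arrays therefore has squared error $O(1/L)$ per atom inside any larger array. This is a rigorous counterpart, for the estimator~\eqref{eq:estimator}, of the extrapolation observed in Ref.~\cite{Simard}. Part (c) carries the uniqueness theorem to the thermodynamic limit, where ground states may be degenerate.

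\section{Conclusions and discussion}
\label{sec:conclusions}

We have shown that pair correlations determine the couplings of the TFIM with a worst-case Lipschitz constant of exact order $\Lambda^5/\Omega^4$. The bound is insensitive to the system size, to frustration and to the closing of the gap. The corresponding worst-case statistical cost is of order $\Lambda^6/\Omega^4$ per unit of model entropy.

Several limitations remain. \textbf{i}) The numerical constants have not been optimized and are too large to give useful error bars in present experiments. At high temperature, or for very weak transverse fields, the thermal bounds of Refs.~\cite{HKT,JiWang} can be stronger where they apply. \textbf{ii}) The estimator requires $F$, and we do not claim a polynomial running time. \textbf{iii}) The transverse fields and the temperature are assumed known. \textbf{iv}) Our bounds are Euclidean. We have not settled whether a size-independent bound holds when both couplings and correlations are measured in the maximum norm.

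\clearpage
\onecolumngrid
\appendix

\section{Proof of the stable bijection}
\label{app:proof}

This appendix establishes four lemmas, then Theorem~\ref{thm:var}, and finally parts (a)--(c) of Theorem~\ref{thm:main}.

Conjugation by $\hat\sigma_i^z$ reverses the sign of $\Omega_i$ and changes neither $F$ nor $p$. We may therefore write
\[
H=V-\sum_i\Omega_i\hat\sigma_i^x,\qquad \Omega\le\Omega_i\le\Lambda,
\]
where $V$ is quadratic of width at most $\Lambda$. The off-diagonal entries of $-H$ are nonnegative and connect all configurations. Hence $e^{-tH}$ has strictly positive entries for $t>0$, and the ground state is unique and positive by the Perron-Frobenius theorem, as in Ref.~\cite{Simard}.

Let $\sigma^i$ denote $\sigma$ with spin $i$ flipped, let $\sigma^{ij}=(\sigma^i)^j$, and put $\nabla_if(\sigma)=f(\sigma^i)-f(\sigma)$. For $W$ as in Eq.~\eqref{eq:W} and $i\ne j$,
\[
\nabla_iW=-2\sigma_ib_i,\qquad \nabla_i\nabla_jW=4w_{ij}\sigma_i\sigma_j .
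\]
We measure how far a positive function $g$ is from a product by
\[
a_{ij}(g)=\max_\sigma|\nabla_i\nabla_j\ln g(\sigma)|\quad(i\ne j),\qquad a(g)=\max_i\sum_{j\ne i}a_{ij}(g).
\]
Clearly $a(gg')\le a(g)+a(g')$. The absolute value can be omitted from the maximum, because $\nabla_i\nabla_j\ln g$ changes sign when spin $i$ is flipped.

\subsection{Decomposition of the snapshot distribution}

\begin{lemma}
\label{lem:kernel}
Let $s=1/(100\Lambda)$. For a configuration $x$, let $g_x(\sigma)=\langle\sigma|e^{-sH}|x\rangle$. Then, for all $i$ and $\sigma$,
\begin{equation}
\label{eq:kernel}
\Omega_i\,g_x(\sigma^i)\le103\Lambda\,g_x(\sigma),\qquad a(g_x)\le\tfrac1{20}.
\end{equation}
\end{lemma}

\begin{proof}
Replace $|x\rangle$ by the positive product function $g(0,\sigma)=\epsilon^{\#\{k:\sigma_k\ne x_k\}}$, and let $g(t)=e^{-tH}g(0)$. It suffices to prove Eq.~\eqref{eq:kernel} for $g(s)$ and let $\epsilon\to0$. Put $\phi=\ln g$ and $r_k=e^{\nabla_k\phi}$. Then
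\begin{equation}
\label{eq:HJ}
\partial_t\phi=\sum_k\Omega_kr_k-V .
\end{equation}

\emph{First differences.} We claim that
\begin{equation}
\label{eq:harnack}
\Omega_ir_i(t,\sigma)<1/t+3\Lambda\qquad\text{for all }t>0 .
\end{equation}
Fix $i$. The claim holds for small $t$. Suppose that $y=\Omega_ir_i$ first reaches the bound at time $t$, at the configuration $\sigma$. Then $\partial_ty\ge-1/t^2$ there, and $\sigma$ maximizes $r_i(t,\cdot)$. For $k\ne i$ we get $\nabla_i\ln r_k=\nabla_k\ln r_i\le0$ at $\sigma$, so $\nabla_ir_k\le0$. Moreover $\nabla_ir_i=1/r_i-r_i$ and $|\nabla_iV|\le2\Lambda$. Equation~\eqref{eq:HJ} gives
\[
\partial_ty=y\,\partial_t\nabla_i\phi\le\Lambda^2-y^2+2\Lambda y=-\frac1{t^2}-\frac{4\Lambda}t-2\Lambda^2 ,
\]
which is a contradiction. At $t=s$, Eq.~\eqref{eq:harnack} gives the first bound in Eq.~\eqref{eq:kernel}.

\emph{Second differences.} Write $a_{ij}=a_{ij}(g(t))$ and $a(t)=a(g(t))$. Let $\sigma$ maximize $\nabla_i\nabla_j\phi$ at a time $t>0$. For $k\notin\{i,j\}$ we have $\nabla_i\nabla_j\ln r_k=\nabla_k\nabla_i\nabla_j\phi\le0$ at $\sigma$. This says that $r_k(\sigma^{ij})\le r_k(\sigma^i)r_k(\sigma^j)/r_k(\sigma)$. Consequently, at $\sigma$,
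\[
\nabla_i\nabla_jr_k\le r_k\big(e^{\nabla_i\nabla_k\phi}-1\big)\big(e^{\nabla_j\nabla_k\phi}-1\big)\le r_k(e^{a_{ik}}-1)(e^{a_{jk}}-1).
\]
For $k=i$ we use $r_i(\sigma^j)=e^{a_{ij}}r_i(\sigma)$ and the fact that flipping spin $i$ inverts $r_i$. This gives
\[
\nabla_i\nabla_jr_i=(e^{-a_{ij}}-1)/r_i+(1-e^{a_{ij}})\,r_i\le0 .
\]
The case $k=j$ is the same. By Eqs.~\eqref{eq:HJ} and~\eqref{eq:harnack}, at the maximizer,
\begin{equation}
\label{eq:second}
\partial_t\nabla_i\nabla_j\phi\le4|J_{ij}|+\Big(\frac1t+3\Lambda\Big)\sum_{k\ne i,j}(e^{a_{ik}}-1)(e^{a_{jk}}-1).
\end{equation}

At $t=0$ each $r_k$ depends only on $\sigma_k$, so $\nabla_i\nabla_j\phi=0$ and $\partial_t\nabla_i\nabla_j\phi=-\nabla_i\nabla_jV$. Thus $a(t)\le4\Lambda t+o(t)<5\Lambda t$ for small $t>0$. Suppose that $t_0\in(0,s]$ is the first time with $a(t_0)=5\Lambda t_0$. Choose a row $i$ attaining $a(t_0)$, and for each $j\ne i$ a maximizer $\sigma_{(j)}$ of $\nabla_i\nabla_j\phi(t_0,\cdot)$. The smooth function $h(t)=\sum_{j\ne i}\nabla_i\nabla_j\phi(t,\sigma_{(j)})$ lies below $5\Lambda t$ before $t_0$ and meets it at $t_0$. Hence $h'(t_0)\ge5\Lambda$.

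On the other hand, sum Eq.~\eqref{eq:second} over $j$, and use twice that $\sum_{j\ne k}(e^{a_{jk}}-1)\le e^{a(t_0)}-1$ for every $k$. Since $\Lambda t_0\le1/100$,
\[
h'(t_0)\le4\Lambda+\Big(\frac1{t_0}+3\Lambda\Big)\big(e^{5\Lambda t_0}-1\big)^2\le4\Lambda+1.03\cdot25\,e^{1/10}\Lambda^2t_0<5\Lambda .
\]
This contradiction shows that $a(s)<5\Lambda s=1/20$.
\end{proof}

For a strictly positive probability distribution $\nu$ on $\{\pm1\}^N$, define
\[
q_i(\sigma)=\frac{\nu(\sigma^i)}{\nu(\sigma)+\nu(\sigma^i)},\qquad v_i=4q_i(1-q_i)\le1 .
\]
The function $v_i$ is the conditional variance of $\sigma_i$ given the other spins. Both $v_i$ and $\nu q_i$ are unchanged when spin $i$ is flipped.

\begin{lemma}
\label{lem:mixture}
Let $\beta<\infty$ and $\gamma=\Omega^2/(2700\Lambda^2)$. Then $p=\sum_n\pi_n\nu_n$ is a convex combination of strictly positive distributions, each of which satisfies $a(\nu_n)\le1/10$ and $v_i\ge\gamma$ for all $i$. Moreover,
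\begin{equation}
\label{eq:offdiag}
\Omega_i\langle\sigma|\rho|\sigma^i\rangle\le103\Lambda\sum_n\pi_n\min\{\nu_n(\sigma),\nu_n(\sigma^i)\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\beta\ge1/\Lambda>2s$, the matrix $R=e^{-(\beta-2s)H}/\Tr e^{-\beta H}$ has positive entries, and
\[
\langle\sigma|\rho|\sigma'\rangle=\sum_{x,y}R_{xy}\,g_x(\sigma)g_y(\sigma').
\]
For $n=(x,y)$, define the weight $\pi_n$ and the distribution $\nu_n$ by $\pi_n\nu_n=R_{xy}g_xg_y$. Lemma~\ref{lem:kernel} gives $a(\nu_n)\le1/10$. It also shows that $z=\nu_n(\sigma^i)/\nu_n(\sigma)$ lies in $[z_0,1/z_0]$, where $z_0=\Omega^2/(103\Lambda)^2<10^{-4}$. Hence $v_i=4z/(1+z)^2\ge3.99z_0\ge\gamma$. Finally, applying Eq.~\eqref{eq:kernel} to one factor or the other,
\[
\Omega_i\,g_x(\sigma)g_y(\sigma^i)\le103\Lambda\min\{g_x(\sigma)g_y(\sigma),\,g_x(\sigma^i)g_y(\sigma^i)\}.
\]
Multiplying by $R_{xy}$ and summing gives Eq.~\eqref{eq:offdiag}.
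\end{proof}

\subsection{Quadratic functions of weakly dependent spins}

In this subsection $\nu$ is a strictly positive distribution, $\E$ and $\Var$ refer to $\nu$, and $\Ent_\nu(G)=\E[G\ln G]-\E G\ln\E G$.

In terms of $z=\nabla_i\ln\nu$, we have $q_i=1/(1+e^{-z})$ and $v_i=\cosh^{-2}(z/2)$. Thus $\ln q_i$ and $\ln v_i$ are $1$-Lipschitz in $z$. Flipping a spin $j\ne i$ therefore changes $q_i$ and $v_i$ by a factor of at most $e^{a_{ij}(\nu)}$. With $\bar v_i=\min_\sigma v_i(\sigma)$, it follows that
\begin{equation}
\label{eq:vbar}
\bar v_i\le v_i\le e^{a(\nu)}\bar v_i .
\end{equation}

The operator $\mathcal L_if=-q_i\nabla_if$ subtracts from $f$ its conditional mean given the spins other than $i$. It is an orthogonal projection in $L^2(\nu)$. Put $\mathcal L=\sum_i\mathcal L_i$. The conditional means of $q_i$ and $q_i^2$ are $v_i/2$ and $v_i/4$, so the Dirichlet form is
\begin{equation}
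\label{eq:dirichlet}
\mathcal D_\nu(f):=\E[f\mathcal Lf]=\sum_i\E(\mathcal L_if)^2=\frac12\sum_i\E\big[q_i(\nabla_if)^2\big]=\frac14\sum_i\E\big[v_i(\nabla_if)^2\big].
\end{equation}
For a quadratic $W$ with local fields $b_i$, this gives
\begin{equation}
\label{eq:DW}
\mathcal D_\nu(W)=\sum_i\E[v_ib_i^2],\qquad \mathcal D_\nu(b_i)=\sum_jw_{ij}^2\,\E v_j .
\end{equation}

\begin{lemma}
\label{lem:poincare}
Suppose that $a(\nu)\le1/8$. Then, for every function $f$, every affine function $b$ and every quadratic function $W$,
\[
\Var f\le\tfrac43\mathcal D_\nu(f),\qquad \mathcal D_\nu(b)\le\tfrac54\Var b,\qquad \mathcal D_\nu(W)\le3\Var W .
\]
\end{lemma}

\begin{proof}
We have $\E(\mathcal Lf)^2=\mathcal D_\nu(f)+\sum_{i\ne j}\E[\mathcal L_if\,\mathcal L_jf]$. Fix $i\ne j$, and put $a_{ij}=a_{ij}(\nu)$ and $\omega=\nu q_iq_j$. Then $\E[\mathcal L_if\,\mathcal L_jf]=\sum_\sigma\omega\,\nabla_if\,\nabla_jf$.

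Partition the cube into faces $\{\sigma,\sigma^i,\sigma^j,\sigma^{ij}\}$. On each face, $(\nabla_i\nabla_jf)^2$ is constant and
\[
\sum_{\text{face}}\nabla_if\,\nabla_jf=(\nabla_i\nabla_jf)^2 .
\]
Indeed, if $f=k_0+k_1\sigma_i+k_2\sigma_j+k_3\sigma_i\sigma_j$ on the face, both sides equal $16k_3^2$.

Flipping spin $i$ preserves $\nu q_i$ and changes $q_j$ by a factor of at most $e^{a_{ij}}$. The same holds with $i$ and $j$ exchanged. The minimum $\omega_*$ of $\omega$ on a face therefore satisfies $0\le\omega-\omega_*\le(1-e^{-2a_{ij}})\omega\le2a_{ij}\omega$. Split $\omega=\omega_*+(\omega-\omega_*)$. By the identity above, the total contribution of $\omega_*$ lies between $0$ and $\frac14\E[q_iq_j(\nabla_i\nabla_jf)^2]$. The contribution of $\omega-\omega_*$ has absolute value at most
\[
2a_{ij}\E|\mathcal L_if\,\mathcal L_jf|\le a_{ij}\big(\E(\mathcal L_if)^2+\E(\mathcal L_jf)^2\big).
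\]
Summing over ordered pairs and using $2a(\nu)\le1/4$, we obtain
\begin{equation}
\label{eq:bochner}
\tfrac34\mathcal D_\nu(f)\le\E(\mathcal Lf)^2\le\tfrac54\mathcal D_\nu(f)+\tfrac14\sum_{i\ne j}\E\big[q_iq_j(\nabla_i\nabla_jf)^2\big].
\end{equation}

The left inequality shows that the nonzero eigenvalues of $\mathcal L$ are at least $3/4$. The kernel of $\mathcal L$ consists of the constants, so the first claim follows. For the other two, the Cauchy-Schwarz inequality gives
\begin{equation}
\label{eq:CS}
\mathcal D_\nu(f)^2=\big(\E[(f-\E f)\mathcal Lf]\big)^2\le\Var f\cdot\E(\mathcal Lf)^2 .
\end{equation}
For an affine function the last term of Eq.~\eqref{eq:bochner} vanishes, which proves the second claim.

For the third, let $\tilde q(\sigma)=\min\{q_j(\sigma),q_j(\sigma^i)\}$. This function does not depend on $\sigma_i$, and $\tilde q\le q_j\le e^{1/8}\tilde q$. By Eq.~\eqref{eq:vbar},
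\[
\E[q_iq_j]\le e^{1/8}\E[q_i\tilde q]=\tfrac12e^{1/8}\E[v_i\tilde q]\le\tfrac12e^{1/4}\bar v_i\,\E q_j=\tfrac14e^{1/4}\bar v_i\,\E v_j .
\]
By Eq.~\eqref{eq:DW} and the second claim, the last term of Eq.~\eqref{eq:bochner} for $f=W$ is
\[
4\sum_{i\ne j}w_{ij}^2\E[q_iq_j]\le e^{1/4}\sum_i\bar v_i\mathcal D_\nu(b_i)\le\tfrac54e^{1/4}\sum_i\bar v_i\E b_i^2\le\tfrac54e^{1/4}\mathcal D_\nu(W).
\]
Since $\frac54(1+e^{1/4})<3$, we get $\E(\mathcal LW)^2\le3\mathcal D_\nu(W)$. Equation~\eqref{eq:CS} completes the proof.
\end{proof}

The next lemma extends this comparison to exponentials. The exponent may be of order $N$; only its width has to be small.

\begin{lemma}
\label{lem:tilt}
Suppose that $a(\nu)\le1/10$, and let $U$ be quadratic of width at most $\theta=1/250$. Then
\begin{gather}
\ln\E e^U\ge\E U+\tfrac18\mathcal D_\nu(U), \label{eq:cumulant}\\
\frac12\sum_{i,\sigma}\min\{\nu(\sigma),\nu(\sigma^i)\}\,\big(\nabla_ie^{U/2}\big)^2\le4.1\,\Ent_\nu(e^U). \label{eq:rlsi}
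\end{gather}
\end{lemma}

\begin{proof}
For $t\in[0,1]$ let $\nu_t$ be the distribution proportional to $\nu e^{tU}$. An index $t$ marks the objects associated with $\nu_t$. Since $a(\nu_t)\le1/10+4\theta<1/8$, Lemma~\ref{lem:poincare} applies to every $\nu_t$.

Let $u_{ij}$ and $b_i$ be the pair coefficients and local fields of $U$. Put $Q=\sum_i\bar v_ib_i^2$, where $\bar v_i$ is defined from $\nu$. The tilt changes $\nabla_i\ln\nu$ by at most $2\theta$. Equations~\eqref{eq:vbar} and~\eqref{eq:DW} thus give
\begin{equation}
\label{eq:Qcomp}
e^{-2\theta}\E_tQ\le\mathcal D_t(U)\le e^{1/10+2\theta}\E_tQ .
\end{equation}
We show that $\E_tQ$ varies little with $t$. We have $\nabla_jQ=-2\sigma_j\sum_i\bar v_iu_{ij}\,[b_i(\sigma)+b_i(\sigma^j)]$. By the Cauchy-Schwarz inequality and $\bar v_i\le1$,
\[
(\nabla_jQ)^2\le8\theta\sum_i|u_{ij}|\,\bar v_i\big[b_i(\sigma)^2+b_i(\sigma^j)^2\big].
\]
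The weight $\nu_tq_{j,t}$ is invariant under flipping spin $j$ and is at most $\nu_t$. Equation~\eqref{eq:dirichlet} therefore yields $\mathcal D_t(Q)\le8\theta^2\E_tQ$. By the first claim of Lemma~\ref{lem:poincare} and Eq.~\eqref{eq:Qcomp},
\[
\Big|\frac d{dt}\E_tQ\Big|=|\Cov_t(Q,U)|\le\frac43\sqrt{\mathcal D_t(Q)\mathcal D_t(U)}\le5\theta\,\E_tQ .
\]
Hence $\E_{t'}Q\le e^{5\theta}\E_tQ$ for all $t,t'\in[0,1]$. Combining this with Eq.~\eqref{eq:Qcomp} and the third claim of Lemma~\ref{lem:poincare},
\begin{equation}
\label{eq:uniform}
\mathcal D_{t'}(U)\le e^{1/10+9\theta}\mathcal D_t(U)\le4\Var_tU .
\end{equation}

The second derivative of $t\mapsto\ln\E e^{tU}$ is $\Var_tU$. With $Z=\E e^U$, integration by parts and Eq.~\eqref{eq:uniform} give
\[
\ln Z-\E U=\int_0^1(1-t)\Var_tU\,dt\ge\tfrac18\mathcal D_0(U),\qquad \Ent_\nu(e^U)=Z\int_0^1t\Var_tU\,dt\ge\tfrac18Z\mathcal D_1(U).
\]
The first relation is Eq.~\eqref{eq:cumulant}. For Eq.~\eqref{eq:rlsi}, the mean value theorem and $|\nabla_iU|\le2\theta$ give
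\[
\big(\nabla_ie^{U/2}\big)^2\le\tfrac14e^{2\theta}(\nabla_iU)^2\min\{e^{U(\sigma)},e^{U(\sigma^i)}\}.
\]
Moreover,
\[
\min\{\nu(\sigma),\nu(\sigma^i)\}\min\{e^{U(\sigma)},e^{U(\sigma^i)}\}\le Z\min\{\nu_1(\sigma),\nu_1(\sigma^i)\}\le2Z\,\nu_1(\sigma)q_{i,1}(\sigma).
\]
The left side of Eq.~\eqref{eq:rlsi} is therefore at most $\frac12e^{2\theta}Z\mathcal D_1(U)\le4e^{2\theta}\Ent_\nu(e^U)$, and $4e^{2\theta}<4.1$.
\end{proof}

\subsection{The variational principle and the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
We assume $\beta<\infty$. The ground-state case follows by letting $\beta\to\infty$, since $T$ and $\kappa$ do not depend on $\beta$. The function $U=-W/T$ has width at most $1/250$, so Lemma~\ref{lem:tilt} applies to $U$ and to every component $\nu_n$ of Lemma~\ref{lem:mixture}.

Let $f=e^{U/2}/\langle e^U\rangle^{1/2}$. Then $\tau=f\rho f$ is a state. The Araki-Lieb-Thirring inequality~\cite{ALT} states that $\Tr(BAB)^r\le\Tr(B^rA^rB^r)$ for positive semidefinite matrices $A,B$ and real $r\ge1$. Take $A=\rho$ and $B=f$. The two sides agree at $r=1$, so we can compare their derivatives there:
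\[
\Tr\tau\ln\tau\le\Ent_p(f^2)+\Tr(f^2\rho\ln\rho).
\]
Substituting $\ln\rho=\beta(F(H)-H)$ and using Eq.~\eqref{eq:gibbs}, we find
\[
\mathcal F_H(\tau)-F(H)\le\beta^{-1}\Ent_p(f^2)+\Tr(f\rho fH)-\Tr(f^2\rho H).
\]
The matrices $\rho$ and $H$ are real and symmetric. By Eqs.~\eqref{eq:offdiag} and~\eqref{eq:rlsi}, the latter being invariant under rescaling of $e^U$,
\[
\Tr(f\rho fH)-\Tr(f^2\rho H)=\frac12\sum_{i,\sigma}\Omega_i\langle\sigma|\rho|\sigma^i\rangle(\nabla_if)^2\le423\Lambda\sum_n\pi_n\Ent_{\nu_n}(f^2)\le423\Lambda\,\Ent_p(f^2).
\]
The last step is Jensen's inequality for $x\ln x$. Since $\beta^{-1}+423\Lambda\le T$ and $\Ent_p(f^2)\ge0$,
\[
F(H+W)-F(H)\le\mathcal F_{H+W}(\tau)-F(H)\le\langle f^2W\rangle+T\langle f^2\ln f^2\rangle=-T\ln\langle e^{-W/T}\rangle .
\]
This proves Eq.~\eqref{eq:var1}.

Now let $b_i$ be the local fields of $W$. Concavity of the logarithm, Eqs.~\eqref{eq:cumulant} and~\eqref{eq:DW}, and $v_i\ge\gamma$ give
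\[
\ln\langle e^U\rangle\ge\langle U\rangle+\frac18\sum_n\pi_n\mathcal D_{\nu_n}(U)\ge\langle U\rangle+\frac\gamma{8T^2}\sum_i\langle b_i^2\rangle .
\]
The variance in a mixture is at least the average of the variances. By the second claim of Lemma~\ref{lem:poincare},
\[
\langle b_i^2\rangle-\langle b_i\rangle^2\ge\frac45\sum_n\pi_n\mathcal D_{\nu_n}(b_i)\ge\frac45\gamma\sum_jw_{ij}^2 .
\]
Since $\sum_{i,j}w_{ij}^2=2\|w\|^2$, we conclude that
\[
-T\ln\langle e^{-W/T}\rangle\le\langle W\rangle-\frac{\gamma^2}{5T}\|w\|^2-\frac\gamma{8T}\sum_i\langle b_i\rangle^2 .
\]
Finally, $\gamma/(8T)\ge\gamma^2/(5T)=\Omega^4/(1.8225\times10^{10}\Lambda^5)\ge\kappa/2$. This proves Eq.~\eqref{eq:var2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)--(c)]
The difference $W=H'-H$ is quadratic of width at most $2\Lambda$, with $w_{ij}=J'_{ij}-J_{ij}$ and $w_i=\delta_i'-\delta_i$. Let $\langle\cdot\rangle'$ denote averages for $H'$, and put
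\[
\bar m_i=\tfrac12(m_i+m_i'),\qquad \bar b_i=\tfrac12\big(\langle b_i\rangle+\langle b_i\rangle'\big)=w_i+\sum_jw_{ij}\bar m_j .
\]
Apply Theorem~\ref{thm:var} to $(H,W)$ and to $(H',-W)$, and add the results. The free energies cancel. By convexity of the square,
\begin{equation}
\label{eq:monotone}
\kappa\Big(\|w\|^2+\sum_i\bar b_i^2\Big)\le\langle W\rangle-\langle W\rangle' .
\end{equation}

(a) If the detunings agree, the right side equals $w\cdot(c-c')$. Equation~\eqref{eq:main} then follows from the Cauchy-Schwarz inequality.

(b) In general, $m_im_j-m_i'm_j'=(m_i-m_i')\bar m_j+\bar m_i(m_j-m_j')$. Hence
\[
\langle W\rangle-\langle W\rangle'=w\cdot(C-C')+\sum_i\bar b_i(m_i-m_i').
\]
Insert this in Eq.~\eqref{eq:monotone} and apply the Cauchy-Schwarz inequality to the vector $(w,\bar b)$.

(c) The function $F(J)$ is real analytic; at $\beta=\infty$ this holds because the lowest eigenvalue is simple. Its gradient is $c(J)$, by the Hellmann-Feynman formula. Every bounded set of couplings is admissible at a common scale. Part (a) thus shows that $J\mapsto c$ is injective and has a negative definite Jacobian everywhere. It is therefore an analytic diffeomorphism onto an open set, which is contained in $\mathcal P_N$ and hence in its interior.

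Conversely, suppose that $\mathcal P_N$ contains the closed ball of radius $r>0$ around $c_*$. Using the states $|\sigma\rangle$ in Eq.~\eqref{eq:gibbs},
\[
F(J)\le\min_{c\in\mathcal P_N}J\cdot c+\sum_i|\delta_i|\le J\cdot c_*-r\|J\|+\sum_i|\delta_i| .
\]
So $F(J)-J\cdot c_*$ attains a maximum, and at that point $c(J)=c_*$.
\end{proof}

\section{Proof of the error bounds for the estimator}
\label{app:estimator}

This appendix proves Theorem~\ref{thm:snap}(a)--(c) and Theorem~\ref{thm:patch}. Let $J$ and $K$ be admissible. Their midpoint $\bar J$ is admissible too. Put $w=K-J$ and $W=\sum_{i<j}w_{ij}\sigma_i\sigma_j$. Applying Theorem~\ref{thm:var} at $\bar J$ to $\pm W/2$ and averaging, we get
\begin{equation}
\label{eq:midpoint}
F(\bar J)\ge\tfrac12F(J)+\tfrac12F(K)+\tfrac18\kappa\|K-J\|^2 .
\end{equation}
Equation~\eqref{eq:var1}, applied at $J$ to $W/2$, reads $\langle e^{-W/2T}\rangle_J\le e^{-[F(\bar J)-F(J)]/T}$. With $G_K(\sigma)=F(K)-F(J)-W(\sigma)$, these two inequalities give
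\begin{equation}
\label{eq:central}
\big\langle e^{G_K/2T}\big\rangle_J\le e^{-\eta\|K-J\|^2}.
\end{equation}
Bounds of this form are known in statistics as central conditions~\cite{Erven}, and the passage from them to error rates is standard.

\begin{proof}[Proof of Theorem~\ref{thm:snap}(a)--(c)]
(a) Exchanging $J$ and $K$ reverses the sign of $G_K$. By the Cauchy-Schwarz inequality and Eq.~\eqref{eq:central},
\[
\sum_\sigma\sqrt{p_Jp_K}\le\big\langle e^{G_K/2T}\big\rangle_J^{1/2}\big\langle e^{-G_K/2T}\big\rangle_K^{1/2}\le e^{-\eta\|K-J\|^2}.
\]
At $\beta=\infty$, the conjugation used in Appendix~\ref{app:proof} makes both ground states positive, so the sum is their overlap.

(b) The average of $G_K$ over the snapshots is $\hat G_K=F(K)-F(J)-(K-J)\cdot\hat c$. The definition of $\hat J$ gives $\hat G_{\hat J}\ge0$. By independence and Eq.~\eqref{eq:central},
\begin{equation}
\label{eq:chernoff}
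\E\exp\Big[M\Big(\frac{\hat G_K}{2T}+\eta\|K-J\|^2\Big)\Big]\le1 .
\end{equation}
Put $\ell=M^{-1}\ln(\mathcal N(\varepsilon)/\xi)$. By Markov's inequality and a union bound, with probability at least $1-\xi$ every center $K$ of a minimal cover satisfies $\hat G_K/(2T)+\eta\|K-J\|^2\le\ell$.

Choose a center with $\|K-\hat J\|_1\le\varepsilon$. Both $F(K)$ and $K\cdot\hat c$ are $1$-Lipschitz in $\|\cdot\|_1$, so $\hat G_K\ge-2\varepsilon$. Hence $\eta\|K-J\|^2\le\ell+\varepsilon/T$. Also $\eta\|K-\hat J\|^2\le2\eta\Lambda\varepsilon\le\varepsilon/T$. It follows that $\eta\|\hat J-J\|^2\le2\ell+4\varepsilon/T$, which implies Eq.~\eqref{eq:rate}.

(c) By Eq.~\eqref{eq:chernoff}, the event $\hat G_K\ge0$ has probability at most $e^{-M\eta\|K-J\|^2}$. Put $x=e^{-M\eta J_*^2}\le\xi/(3N^2)$. Summing over all $K\ne J$,
\[
\Pr(\hat J\ne J)\le\Big(\sum_{k\in\mathbb Z}x^{k^2}\Big)^{N(N-1)/2}-1\le(1+3x)^{N^2/2}-1\le e^{\xi/2}-1\le\xi . \qedhere
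\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patch}]
(a) Take $K=\hat J$, so that $w\cdot\hat c\le F(K)-F(J)$. Using $\tau$ as a trial state at the midpoint,
\[
F(\bar J)\le F(J)+\Delta+\tfrac12w\cdot\hat c\le\tfrac12F(J)+\tfrac12F(K)+\Delta .
\]
Comparison with Eq.~\eqref{eq:midpoint} gives the claim.

(b) Let $B$ be the complement of $A$, and write $H=H_A+H_B+H_\partial$. The operator norm of $H_\partial$ is at most $h=\sum_{i\in A,j\in B}|J_{ij}|$. Let $\rho_A$ and $\rho_B$ be the reduced states of $\rho$. Subadditivity of the entropy gives the first inequality below, and a product trial state gives the second:
\[
\mathcal F_{H_A}(\rho_A)+\mathcal F_{H_B}(\rho_B)-h\le F(H)\le F(H_A)+F(H_B)+h .
\]
Since $\mathcal F_{H_B}(\rho_B)\ge F(H_B)$, we obtain
\begin{equation}
\label{eq:excess}
\mathcal F_{H_A}(\rho_A)\le F(H_A)+2h .
\end{equation}
The Hamiltonian $H_A$ is admissible, so part (a) applies with $\Delta=2h$.

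(c) Let $A$ be a cube. For summable translation-invariant couplings, $h=o(|A|)$ as $A$ grows. Equation~\eqref{eq:excess} passes to the limiting states by continuity of $\mathcal F_{H_A}$. Apply part (a) to each model with $\mathcal K=\{J_A,J_A'\}$. The data are the same, so we may choose the same $\hat J_A$ for both. This gives $\|J_A-J_A'\|^2=o(|A|)$. A nonzero translation-invariant difference would make this quantity at least a constant times $|A|$.
\end{proof}

\section{Optimality of the constants}
\label{app:optimal}

Both lower bounds come from one example. Let $\beta=\infty$ and
\[
H_t=\sum_i\Big(\Omega\hat\sigma_i^x+\frac\Lambda2\hat\sigma_i^z\Big)+tW,\qquad W=(\sigma_1-\sigma_2)(\sigma_3-\sigma_4).
\]
Here $\|w\|^2=4$, and $H_t$ is admissible for $|t|\le\Lambda/4$. Denote its ground state by $\Psi_t$.

At $t=0$ each spin has eigenstates $|0\rangle$ and $|1\rangle$ with energies $\mp E$, where $E=(\Omega^2+\Lambda^2/4)^{1/2}>\Lambda/2$. With suitable phases, $\hat\sigma^z|0\rangle=m|0\rangle+\zeta|1\rangle$, where $\zeta=\Omega/E$. The terms containing $m$ cancel in each factor of $W$. Therefore
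\begin{equation}
\label{eq:twoflip}
W\Psi_0=\zeta^2\sum_{i<j}w_{ij}|ij\rangle ,
\end{equation}
where $|ij\rangle$ has spins $i$ and $j$ excited and lies $4E$ above the ground state.

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
By Eq.~\eqref{eq:twoflip}, first-order perturbation theory gives $\Psi_t=\Psi_0-tW\Psi_0/(4E)+O(t^2)$. The doubly excited component of $\sigma_i\sigma_j\Psi_0$ is $\zeta^2|ij\rangle$. Hence $dc_{ij}/dt=-\zeta^4w_{ij}/(2E)$ at $t=0$, for every pair. It follows that
\[
\lim_{t\to0}\frac{\|c(tw)-c(0)\|}{\|tw\|}=\frac{\Omega^4}{2E^5}<\frac{16\,\Omega^4}{\Lambda^5}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:snap}(d)]
Set $t=\Lambda^3/(32\Omega^2\sqrt M)\le\Lambda/32$. Let $E_0$ be the ground energy of $H_0$. The operator norm of $W$ is $4$, so every excited level of $H_t$ is at least $E_0+2E-4t\ge E_0+E$. Expanding $\Psi_0$ in the eigenbasis of $H_t$ and using Eq.~\eqref{eq:twoflip},
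\[
E^2\big(1-|\langle\Psi_0|\Psi_t\rangle|^2\big)\le\langle\Psi_0|(H_t-E_0)^2|\Psi_0\rangle=4t^2\zeta^4 .
\]
Thus $1-|\langle\Psi_0|\Psi_t\rangle|^2\le256\,t^2\Omega^4/\Lambda^6=1/(4M)$. The trace distance between $M$ copies of the two states is $(1-|\langle\Psi_0|\Psi_t\rangle|^{2M})^{1/2}\le1/2$.

We finish with Assouad's argument~\cite{Assouad}. Divide the spins into $d$ uncoupled blocks of four. Let $\mathcal K$ consist of the arrays equal to $0$ or $tw$ on each block. Fix the choices on all blocks but one. For any measurement, the two remaining outcome distributions have total variation distance at most $1/2$. Every estimate $x$ of that block satisfies $\|x\|^2+\|x-tw\|^2\ge2t^2$. The two expected squared errors on the block therefore sum to at least $t^2$.

Averaging over $\mathcal K$ and summing over the blocks, the mean of $\E\|\tilde J-J\|^2$ is at least $dt^2/2=d\Lambda^6/(2048\,\Omega^4M)$.
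\end{proof}

\end{document}
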